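# The Price of Polynomial Time in Data-Driven Hamiltonian Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven Hamiltonian (DDH) turns $N$ samples of an unknown Lipschitz system into a guaranteed safe set, but the grid solvers that compute this set take time exponential in the state dimension $n$. We determine how much accuracy must be given up to make the computation polynomial. We consider finite-horizon avoid and reach-avoid problems with a Euclidean Lipschitz bound. Accuracy is measured at *$r$-supported* states, where the DDH value is nearly attained by a path that uses only samples within distance $r$. We give randomized algorithms, polynomial in $n$, $N$ and $1/r$, that fall short of the DDH value at these states by $O(\sqrt n\,r^{1-\delta})$ for any fixed $\delta>0$, or by $O(r^{2/3})$ regardless of $n$. The constants depend on $\delta$ and on the product of the Lipschitz constant and the horizon. The output is a union of at most $N$ balls, each with a control signal, and it is always safe. Both rates have optimal exponents: unless NP = RP, no sound polynomial-time method guarantees a loss of $O(n^{1/2-\delta}r)$ or $O(r^{2/3+\delta})$. The main tool is a moment relaxation localized at the samples, which Gaussian smoothing converts into an actual path.

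## I. Introduction

Hamilton-Jacobi (HJ) reachability describes the states from which a system can be kept safe [2]. It needs a model of the dynamics, and its numerical solution needs a grid over the state space. Choi, Strong, Sreenath, Cho and Tomlin [1] removed the first requirement. Their data-driven Hamiltonian (DDH) bounds the true Hamiltonian from below using only sampled velocities and a Lipschitz constant. The second requirement remains, and they list the resulting curse of dimensionality as the first limitation of their method.

There is reason to hope that the grid is unnecessary. A DDH problem is specified by finitely many samples, which often occupy a thin part of the state space. However, a safe path may switch among the samples arbitrarily often, and its offset from the current sample is an $n$-dimensional quantity that must be tracked across every switch.

Existing work leaves the cost of this tracking open. Extensions of the DDH treat measurement noise [3], parametric uncertainty [4] and Gaussian process priors [5]. The neural solver of [6] avoids the grid but has no bound on its approximation error. The moment relaxations of [7] bound the best-case cost, which does not certify safety. Dynamic programming on a finite set of states [8] and the concatenation of recorded transitions [9] are efficient, but they pay for the mismatch at every junction. With samples at distance $r$ and time step $\Delta t$, the resulting error estimate is of order $\Delta t+r/\Delta t$, hence at best $\sqrt r$. The DDH itself loses only $O(r)$ when the data cover an optimal trajectory. On the negative side, exact min-max planning from discrete-time Lipschitz data is NP-hard [10], and sampling-based reachability has statistical lower bounds [11]. Neither result identifies the accuracy that can be computed efficiently from a given dataset.

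We show that this accuracy is

$$\min\{\sqrt n\,r,\;r^{2/3}\},$$

up to arbitrarily small powers of $r$. Our contributions concern finite horizons, Euclidean Lipschitz bounds and $r$-supported states (Definition 1):

- We construct, in polynomial time, a safe set whose value is within $O(\sqrt n\,r^{1-\delta})$ of the DDH value (Theorem 1). The exponential cost of the grid is thus exchanged for a factor of essentially $\sqrt n$ in conservatism.
- We give a second polynomial-time construction with the dimension-free loss $O(r^{2/3})$ (Theorem 2).
- We prove that these exponents are optimal among all sound methods unless NP = RP. Under the randomized exponential time hypothesis, we also determine the exponent of the running time needed for dimension-free losses between $r^{2/3}$ and $r$ (Theorem 3).

We know of no earlier method that is polynomial in $n$, $N$ and $1/r$ together and guarantees a loss below order $\sqrt r$.

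Several ingredients come from elsewhere. Our first relaxation is a localized form of the occupation-measure programs of [12], [13]. The second is a graph-of-convex-sets relaxation [14], a tool recently applied to sampled dynamics with local guarantees [15]. The fact that matching moments make Gaussian smoothings close is standard in statistics [16], and walks that preserve a Gaussian law are used for vector balancing [17]. Forward and backward martingales are combined in the manner of Lyons and Zheng, as in [18]. The $\sqrt n$ hardness gap has a counterpart in discrepancy minimization [19]. What is new here is the rounding guarantees for the two relaxations and the matching lower bound.

*Notations.* The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors, and $\|\cdot\|_1$ is the $\ell_1$ or $L^1$ norm. The ball of radius $r$ about the origin is $\mathrm B(r)$. The density of $\mathcal N(0,\sigma^2I)$ is $\varphi_\sigma$, and $\mathrm{He}_{\mathbf k}$ is the probabilists' Hermite polynomial with multi-index $\mathbf k$. Superscripts index samples. The symbol $C$ denotes constants that depend only on the Lipschitz constant $L$.

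## II. Problem Formulation & Background

### A. Problem Formulation

Consider $\dot y=f(y,u)$ with $y\in\mathbb R^n$ and $u\in U$. The vector field is unknown and is $L$-Lipschitz in the state for every $u$. No continuity in $u$ is assumed. We are given $L$ and a dataset $\mathcal D=\{(x^i,u^i,v^i)\}_{i=1}^N$ with $v^i=f(x^i,u^i)$.

We rescale time and space so that the horizon is $[0,1]$ and $\|v^i\|\le1$. For a horizon $T$ and a bound $M$ on the recorded speeds, lengths are then in units of $MT$, and $L$ stands for $T$ times the original Lipschitz constant.

The unsafe set is $\{g<0\}$ and the target set is $\{l\ge0\}$. Here $g$ and $l$ are arbitrary 1-Lipschitz functions that can be evaluated to any precision in polynomial time. The payoff of a path stopped at time $s$, and the value function, are

$$J(y,s)=\min\Big\{l(y(s)),\ \min_{t\in[0,s]}g(y(t))\Big\},\qquad V(x)=\sup_{u(\cdot)}\max_{s\in\Sigma}J(y,s),$$

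where $y(0)=x$. The *reach-avoid* problem has $\Sigma=[0,1]$. The *avoid* problem has $\Sigma=\{1\}$ and $l=g$. All results hold for both. The safe set is $S=\{V\ge0\}$.

### B. Data-Driven Hamiltonian

The DDH of [1] is

$$\widehat H(x,p)=\max_{i}\ \min_{w\in\mathcal E(x;x^i)}p^\top(v^i+w),$$

where the uncertainty set $\mathcal E(x;x^i)$ contains $f(x,u^i)-v^i$. We allow any of the ball and hyperrectangle sets of [1], with $L$ chosen so that

$$0\in\mathcal E(x;x^i)\subseteq \mathrm B(L\|x-x^i\|). \tag{1}$$

For a sensitivity matrix, its spectral norm is such an $L$.

The data-driven value function $\widehat V$ is the value of the game

$$\dot y=v^{i(t)}+w(t),\qquad w(t)\in\mathcal E(y(t);x^{i(t)}), \tag{2}$$

with payoff $\max_{s\in\Sigma}J(y,s)$. The maximizer selects $i(\cdot)$, and the minimizer responds with a non-anticipative strategy for $w(\cdot)$. By [1, Thm. 1], $\widehat V\le V$, so $\widehat S=\{\widehat V\ge0\}\subseteq S$.

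### C. Plans and Supported States

A *plan* $P=(x,s,i(\cdot))$ consists of an initial state, a stopping time $s\in\Sigma$, and a measurable schedule $i:[0,s]\to\{1,\dots,N\}$. Its nominal path, margin and radius are

$$\gamma(t)=x+\int_0^tv^{i(\tau)}d\tau,\qquad m(P)=J(\gamma,s),\qquad \operatorname{rad}(P)=\sup_{t\in[0,s]}\|\gamma(t)-x^{i(t)}\|.$$

**Proposition 1.** For every plan $P=(x,s,i(\cdot))$ and every $x'\in\mathbb R^n$,

$$\widehat V(x')\ \ge\ m(P)-e^L\big(\|x'-x\|+L\operatorname{rad}(P)\big). \tag{3}$$

Started at $x'$ with the input $u^{i(t)}$, the true system also achieves at least the right-hand side.

*Proof.* Let $y$ solve (2) from $x'$ with the schedule $i(\cdot)$. The true trajectory is one such solution. By (1), $\|\dot y-\dot\gamma\|\le L\|y-\gamma\|+L\operatorname{rad}(P)$. Gronwall's inequality bounds $\|y-\gamma\|$ on $[0,s]$ by the subtracted term in (3). The claim follows because $g$ and $l$ are 1-Lipschitz. ∎

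**Definition 1.** A state $x$ is *$r$-supported* if some plan from $x$ has radius at most $r$ and margin at least $\widehat V(x)-r$.

Every state is $r$-supported for some $r$, because the minimizer may play $w=0$. The number $r$ is small in two natural situations.

1. If an optimal DDH strategy, played against $w=0$, selects only samples within distance $r$ of the current state, then $x$ is $r$-supported.
2. Suppose a true trajectory from $x$ has payoff at least $V(x)-r/2$, and at almost every time its state and velocity are both within $r/2$ of those of some sample. Scheduling these samples gives a nominal path within $r/2$ of the trajectory. Hence $x$ is $r$-supported, and (3) gives $V(x)-\widehat V(x)\le Cr$.

Our question is how closely $\widehat V$ can be bounded from below at $r$-supported states in *polynomial time*, meaning time polynomial in $1/r$ and in the length of the rational input. Throughout, $1/r\ge3$ is an integer.

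## III. Safe Sets in Polynomial Time

### A. Concept

We first reduce the construction of the whole safe set to polynomially many path-finding problems. A plan has *type* $(a,s,c)$ if it stops at time $s$ and

$$i(0)=a,\qquad g(x^{i(t)})\ge c\ \text{ for all }t\in[0,s],\qquad l(x^{i(s)})\ge c.$$

A plan of this type with radius $R$ has margin at least $c-R$ and starts within $R$ of $x^a$. With $\Lambda=1+(1+L)e^L$, Proposition 1 therefore gives

$$\widehat V(x)\ge c-\Lambda R-e^L\|x-x^a\|\qquad\text{for all }x. \tag{4}$$

Fix a step $\Delta t$ with $1/\Delta t$ an integer. We consider the types in which $s\in\Sigma$ is a multiple of $\Delta t$ and $c$ is one of the $2N$ numbers $g(x^i)$, $l(x^i)$.

A *stitching routine of radius $R$* takes such a type and either fails or returns a plan of that type with a piecewise constant schedule. Whenever the type admits a plan of radius at most $r$, the routine must return one of radius at most $R$ with probability at least $1/4$.

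> **Algorithm 1: Grid-free safe set construction**
>
> 1. Set $V_a=-\infty$ for $a=1,\dots,N$.
> 2. For each type $(a,s,c)$, call the stitching routine $O(\log(2N/\Delta t))$ times.
> 3. For each returned plan $P'$, compute $c-\Lambda\operatorname{rad}(P')$. If this exceeds $V_a$, replace $V_a$ by it and store the schedule of $P'$.
> 4. Return $\underline V(x)=\max_a\{V_a-e^L\|x-x^a\|\}$ and $\underline S=\{\underline V\ge0\}$.

The radius in step 3 is found by checking the endpoints of each linear piece of the nominal path.

**Proposition 2.** Algorithm 1 always returns $\underline V\le\widehat V$, so $\underline S\subseteq\widehat S\subseteq S$. With probability at least $0.99$, simultaneously for all $x$ and all plans $P$ from $x$ of radius at most $r$,

$$\underline V(x)\ge m(P)-\Delta t-(1+e^L)r-\Lambda R. \tag{5}$$

*Proof.* The first claim is (4). There are at most $2N^2(1+1/\Delta t)$ types. By a union bound, with probability at least $0.99$ the routine succeeds at least once on every type that admits a plan of radius at most $r$.

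Given $P$, stop it at the last multiple $s'$ of $\Delta t$ not exceeding its stopping time. The shortened plan has type $(a,s',c)$, where $a=i(0)$ and

$$c=\min\Big\{l(x^{i(s')}),\min_{t\le s'}g(x^{i(t)})\Big\}\ge m(P)-\Delta t-r.$$

Thus $V_a\ge c-\Lambda R$. Since $\|x-x^a\|\le r$, (5) follows. ∎

We say that Algorithm 1 has *loss* $\epsilon$ if, with probability at least $0.99$, $\underline V\ge\widehat V-\epsilon$ at all $r$-supported states. In that event, $\underline S$ contains every $r$-supported state with $\widehat V\ge\epsilon$. By (5), the loss is at most $C(\Delta t+r+R)$.

**Remark 1.** The set $\underline S$ is a union of at most $N$ balls. By Proposition 1, the schedule stored with a ball is safe on the true system from every point of that ball. Evaluating $\underline V$ takes $O(Nn)$ operations, as does one evaluation of the ball DDH.

It remains to design stitching routines. Fix a type and write $s=K\Delta t$. The case $K=0$ is solved by starting at $x^a$, so let $K\ge1$. Put $A=\{i:g(x^i)\ge c\}$. The samples allowed at time $j\Delta t$ are

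$$A_0=A\cap\{a\},\qquad A_j=A\quad(0<j<K),\qquad A_K=\{i\in A:l(x^i)\ge c\}.$$

### B. Stitching by Local Moments

Consider a random plan. For each time and each pair of consecutive samples, we record only the low-order moments of its position. These obey linear conservation laws, and a small radius bounds them.

Fix an integer $d\ge1$. A *moment vector* $\nu$ is a linear functional on the polynomials in $z\in\mathbb R^n$ of degree at most $d$. Its mass is $|\nu|=\nu[1]$, and its translate by $w$ is $(T_w\nu)[q]=\nu[q(\cdot+w)]$. With $\rho=4r$, we call $\nu$ *local at $\xi$* if

$$\big\|\nu[(z-\xi)^{\otimes k}]\big\|\le\rho^k|\nu|,\qquad k=1,\dots,d. \tag{6}$$

These second-order cone constraints force $|\nu|\ge0$ and are preserved under sums. They do not require $\nu$ to come from a measure.

Let $\Delta t=h=r^2$. The unknowns are moment vectors of two kinds:

- $\nu_j^i$, for $0\le j\le K$ and $i\in A_j$;
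- $\nu_j^{i,i'}$, for $1\le j\le K$, $i\in A_{j-1}$ and $i'\in A_j$ with $\|x^i+hv^i-x^{i'}\|\le2\rho$.

**Local moment program:**

$$\begin{gathered}
\sum_{i'}\nu_j^{i,i'}=T_{hv^i}\,\nu_{j-1}^i,\qquad \sum_i\nu_j^{i,i'}=\nu_j^{i'},\qquad |\nu_0^a|=1,\\
\nu_0^a\text{ is local at }x^a,\qquad \nu_j^{i,i'}\text{ is local at }x^{i'}.
\end{gathered} \tag{7}$$

A solution of (7) need not describe any distribution of paths. The key observation is that it nearly does so after Gaussian smoothing. Define

$$\mathcal S_\xi\nu(y)=\varphi_\sigma(y-\xi)\sum_{|\mathbf k|\le d}\frac{\nu[(z-\xi)^{\mathbf k}]}{\mathbf k!\,\sigma^{|\mathbf k|}}\,\mathrm{He}_{\mathbf k}\Big(\frac{y-\xi}{\sigma}\Big). \tag{8}$$

This is $\nu$ applied to the degree-$d$ Taylor polynomial of $z\mapsto\varphi_\sigma(y-z)$ at $\xi$. We choose

$$\sigma=48\sqrt d\;r^{1-\frac2{d+1}},\qquad R_0=\sigma\Big(\sqrt n+2\sqrt{\ln(32/r^2)}\Big). \tag{9}$$

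From a solution of (7), form the functions

$$p_j^i(y)=\max\{\mathcal S_{x^i}\nu_j^i(y),0\}\cdot\mathbf 1\{\|y-x^i\|\le R_0\},\qquad p_j=\sum_{i\in A_j}p_j^i.$$

*Rounding.* Draw $Y_0\sim\mathcal N(x^a,\sigma^2I)$. For $j=0,\dots,K$, fail if $p_j(Y_j)=0$. Otherwise select $i_j=i$ with probability $p_j^i(Y_j)/p_j(Y_j)$ and, if $j<K$, set $Y_{j+1}=Y_j+hv^{i_j}$. Return the plan that starts at $Y_0$, uses $i_j$ on $[jh,(j+1)h)$, and has $i(s)=i_K$.

**Theorem 1.** For every integer $d\ge1$, Algorithm 1 with this routine has loss at most

$$C\sqrt d\;r^{1-\frac2{d+1}}\Big(\sqrt n+\sqrt{\log(1/r)}\Big).$$

Its running time is polynomial in the input length, $1/r$ and $\binom{n+d}{d}$. In particular:

(a) for every fixed $\delta>0$, loss $O(\sqrt n\,r^{1-\delta})$ is achieved in polynomial time;

(b) with $d=\lceil\log_2(1/r)\rceil$, loss $C\sqrt n\,r\log(1/r)$ is achieved in quasi-polynomial time.

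*Proof.* The smoothed moment vectors are nonnegative and are transported correctly, up to an $L^1$ error of $O(r^2)$ per step. The law of $Y_j$ therefore stays close to $p_j$ for all $K\le r^{-2}$ steps, which keeps the path within $R_0+h$ of its samples. The factor $\sqrt n$ is the typical length of a standard Gaussian vector. Appendix A gives the details. ∎

### C. A Dimension-Free Routine

When $n$ exceeds $r^{-2/3}$, it is better to match only first moments and to use longer steps. The mismatches at the junctions then add like a random walk. With step $\epsilon$, the error is of order $\epsilon+r/\sqrt\epsilon$, which is smallest at $\epsilon\approx r^{2/3}$. Grouping steps into blocks removes junctions at the cost of a larger program.

Let $\Delta t=\epsilon\in[r,1]$ and $k=\lceil r^2/\epsilon^3\rceil$. Split the $K$ steps into $B=\lceil K/k\rceil$ consecutive blocks of at most $k$ steps. An *edge* of the block from $j_0$ to $j_1$ is a sequence $e=(a_{j_0},\dots,a_{j_1})$ with $a_j\in A_j$.

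Each edge carries a mass $\mu_e\ge0$, vectors $z_{e,j}\in\mathbb R^n$ for $j_0\le j\le j_1$, and weights $\lambda_{e,j}^i\ge0$ for $j_0\le j<j_1$. The weights range over the samples $i\in A$ with $\|x^i-x^{a_j}\|\le3\epsilon$.

**First-moment program:**

$$\sum_i\lambda_{e,j}^i=\mu_e,\qquad z_{e,j+1}=z_{e,j}+\epsilon\sum_i\lambda_{e,j}^iv^i,\qquad \|z_{e,j}-\mu_ex^{a_j}\|\le r\mu_e. \tag{10}$$

The masses in the first block sum to one. At each junction $j$ between two blocks, and for each $i\in A_j$,

$$\sum_{e\text{ ending at }(j,i)}(\mu_e,z_{e,j})=\sum_{e\text{ starting at }(j,i)}(\mu_e,z_{e,j}). \tag{11}$$

*Rounding.* Draw an edge $e_1$ of the first block with probability $\mu_{e_1}$. Draw each subsequent edge, with probability proportional to its mass, among those that start where the previous one ends. Start the plan at $z_{e_1,0}/\mu_{e_1}$. During step $j$ of a drawn edge $e$, use each sample $i$ for time $\epsilon\lambda_{e,j}^i/\mu_e$. Set $i(0)=a$, and let $i(s)$ be the last entry of $e_B$.

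**Theorem 2.** Let $\epsilon\in[r,1]$ with $1/\epsilon$ an integer. Algorithm 1 with this routine has loss at most $C\epsilon$. Its running time is a polynomial in the input length times

$$(N/\epsilon)^{O(\lceil r^2/\epsilon^3\rceil)}.$$

In particular, $\epsilon=1/\lfloor r^{-2/3}\rfloor$ gives loss $Cr^{2/3}$ in polynomial time.

*Proof.* By (11), the accumulated mismatch is the difference of a backward and a forward martingale, and both are of size $O(\epsilon)$. See Appendix B. ∎

## IV. Limits of Efficient Certification

The lower bounds apply to all sound methods, including those that use feedback or do not use the DDH. A *certifier with loss $\epsilon$* is a randomized algorithm that maps $(\mathcal D,L,g,l,r,x)$ to a number with two properties:

1. The number never exceeds $V(x)$, for any $L$-Lipschitz system consistent with $\mathcal D$.
2. If $x$ is $r$-supported, the number is at least $\widehat V(x)-\epsilon$ with probability at least $2/3$.

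Algorithm 1 is a certifier. In this section, $L=1$ and $\widehat V$ is defined by the ball DDH. The randomized exponential time hypothesis (rETH) states, after sparsification [22], that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$.

**Theorem 3.**

(a) Fix a rational $\beta>0$ and any $\delta>0$, and put

$$\alpha=\max\{2/3,\;1-\beta/2\}.$$

On instances with $n\le r^{-\beta}$, there is a polynomial-time certifier with loss $O(r^{\alpha-\delta})$. If there is one with loss $O(r^{\alpha+\delta})$, then NP = RP.

(b) Fix a rational $\alpha\in(2/3,1)$, put $\chi=3\alpha-2$, and let $n$ be unrestricted. There is a certifier with loss $O(r^\alpha)$ whose running time is a polynomial times $\exp(O(r^{-\chi}\log(N/r)))$. Under rETH, there is none whose running time is a polynomial times $\exp(O(r^{-\chi'}))$ with $\chi'<\chi$.

Both lower bounds hold even when $N\le28/r$.

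Taking $\beta=2/3$ in (a) rules out the losses $O(n^{1/2-\delta}r)$ and $O(r^{2/3+\delta})$ in polynomial time, unless NP = RP.

We use the PCP theorem in the following form. It combines the quasi-linear PCP of [20] with the occurrence reduction of [21].

**Gap 3-SAT.** There are constants $\zeta_0\in(0,1]$ and $B_0\ge1$, and a polynomial-time map from 3-CNF formulas with $m$ clauses to formulas $\Phi$ with $W$ clauses, $m\le W\le m(\log m)^{O(1)}$, with these properties. Each clause of $\Phi$ has at most three literals, on distinct variables, and each variable occurs at most $B_0$ times. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least $\zeta_0W$ clauses of $\Phi$.

**Proposition 3.** There is an absolute constant $c_0>0$ with the following property. Let $\Phi$ be as above, let $p\ge8/c_0$ and $1/r\ge p^3W$ be integers, and put $G=c_0pr$. In time polynomial in $1/r$, one can construct a 1-Lipschitz system of dimension $n\le3p^2W+3$, functions $g$ and $l$, and at most $28/r$ samples of trajectories of the system, such that:

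(i) if $\Phi$ is satisfiable, the origin is $r$-supported and $\widehat V(0)\ge G/2$;

(ii) otherwise, $V(0)\le-G$.

*Proof.* The system passes through one stage per clause. In each stage it takes one of seven lanes, which selects a satisfying assignment of the clause. Each choice moves a block of memory coordinates slightly, and consistent choices cancel. An unsatisfiable formula leaves a residue of order $r$. Repeating the formula $p^2$ times in orthogonal coordinates raises the residue to order $pr$. Appendix C gives the construction and shows that mixing lanes does not help. ∎

*Proof of Theorem 3.* The upper bound in (a) follows from Theorem 1 if $\beta<2/3$ and from Theorem 2 otherwise. The upper bound in (b) is Theorem 2 with $\epsilon=1/\lfloor r^{-\alpha}\rfloor$.

For the lower bounds, run a certifier with loss below $G/2$ on the instance of Proposition 3. Its output is positive with probability at least $2/3$ if $\Phi$ is satisfiable, and is always negative otherwise. It thus decides 3-SAT with one-sided error. It remains to choose $r$ and $p$, and we may assume that $W$ is large.

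For (a), fix an integer $\omega$ with $1/\omega<\min\{\delta,1-\alpha\}$, and set

$$r=W^{-\omega},\qquad p=\lfloor r^{\alpha-1}/(3W)\rfloor.$$

Then $p\to\infty$ as $W\to\infty$. Since $1-\alpha=\min\{1/3,\beta/2\}$, we have $p^3W\le1/r$ and $3p^2W+3\le r^{-\beta}$. Moreover, $G\ge(c_0/6)\,r^{\alpha+1/\omega}$, so a loss $O(r^{\alpha+\delta})$ is eventually below $G/2$. The instance has polynomial size, which gives NP = RP.

For (b), let the loss be at most $C_1r^\alpha$. Choose an integer $C_2>2C_1/c_0$ and set

$$1/r=\big\lceil(8C_2^3W)^{1/\chi}\big\rceil,\qquad p=\lceil C_2r^{\alpha-1}\rceil.$$

Then $rp^3W\le8C_2^3r^\chi W\le1$ and $G/2>C_1r^\alpha$. The assumed running time is $W^{O(1)}\exp(O(W^{\chi'/\chi}))=2^{o(m)}$, contradicting rETH. ∎

**Remark 2.** In the satisfiable instances, $V(0)-\widehat V(0)\le4r$ (Appendix C). The data thus certify almost the full true margin, and the remaining obstacle is computational. For a dimension-free loss $\epsilon$, samples at distance of order $\epsilon$ from an optimal trajectory contain enough information. Polynomial-time certification needs distance of order $\epsilon^{3/2}$ in the worst case, up to arbitrarily small powers and unless NP = RP.

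## V. Conclusion & Future Work

At $r$-supported states, the best loss relative to the DDH that can be guaranteed in polynomial time is $\min\{\sqrt n\,r,r^{2/3}\}$, up to arbitrarily small powers of $r$ and assuming NP ≠ RP. The algorithms that attain it solve convex programs indexed by the samples, and every set they return is safe.

The results have several limitations. They concern computation and do not reduce the number of samples needed to cover a region. The constants grow like $(1+L)e^L$. Where the DDH relies on distant samples and rejects the resulting uncertainty by feedback, $r$ is large and our open-loop certificates can be much more conservative. The polynomial running times have high degree, and we report no numerical experiments. It remains open whether the loss in Theorem 1(b) can be achieved in polynomial time.

## Appendix A: Proof of Theorem 1

**Lemma 1.** If the type $(a,s,c)$ admits a plan of radius at most $r$, then (7) is feasible.

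*Proof.* Let $i(\cdot)$ and $\gamma$ belong to such a plan. Put $a_0=a$ and $a_K=i(s)$. For $0<j<K$, put $a_j=i(t_j)$, where the $t_j$ are independent and uniform on $[jh,(j+1)h]$. Then $a_j\in A_j$. Define $y_0=\gamma(0)$ and $y_{j+1}=y_j+hv^{a_j}$.

The first step contributes at most $2h$ to $y_j-\gamma(jh)$. The later steps contribute independent mean-zero vectors, each with second moment at most $h^2$. By Doob's $L^2$ inequality, the largest norm of their partial sums has second moment at most $4Kh^2\le4r^2$. Fix a realization in which this largest norm is at most $2r$. Since $r\le1/3$,

$$\|y_j-x^{a_j}\|\le(2h+2r)+(h+r)\le4r=\rho.$$

It follows that $\|x^{a_{j-1}}+hv^{a_{j-1}}-x^{a_j}\|\le2\rho$. Let $\nu_j^{a_j}$ and $\nu_j^{a_{j-1},a_j}$ be evaluation at $y_j$, and let all other unknowns be zero. This satisfies (7). ∎

Put

$$\vartheta=\frac{3\sqrt d\,\rho}{\sigma}=\frac{r^{2/(d+1)}}4\le\frac14,\qquad \eta=\frac{r^2}{16},$$

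so that $\vartheta^{d+1}\le\eta$. By (8), the map $\mathcal S_\xi$ is linear, $\int\mathcal S_\xi\nu=|\nu|$, and

$$\mathcal S_{\xi+w}(T_w\nu)=(\mathcal S_\xi\nu)(\cdot-w). \tag{12}$$

**Lemma 2.** If $\nu$ is local at $\xi$, then:

(a) $\|\mathcal S_\xi\nu-|\nu|\,\varphi_\sigma(\cdot-\xi)\|_1\le\vartheta|\nu|$;

(b) the negative part of $\mathcal S_\xi\nu$ has integral at most $\eta|\nu|$;

(c) $\int_{\|y-\xi\|>R_0}|\mathcal S_\xi\nu|\,dy\le\eta|\nu|$;

(d) $\|\mathcal S_\xi\nu-\mathcal S_{\xi'}\nu\|_1\le\eta|\nu|$ whenever $\|\xi-\xi'\|\le2\rho$.

*Proof.* If $|\nu|=0$, then $\nu=0$ by (6). Otherwise normalize $|\nu|=1$, and rescale space so that $\sigma=1$. In these units, $\rho=\vartheta/(3\sqrt d)$. Let $Z$ be a standard Gaussian vector.

Write $\mathcal S_\xi\nu(\xi+y)=\varphi_1(y)(1+F(y))$ and $F=\sum_{k=1}^dF_k$, where $F_k$ collects the terms of (8) with $|\mathbf k|=k$. Orthogonality of the Hermite polynomials gives

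$$\mathbb E\,F_k(Z)^2=\sum_{|\mathbf k|=k}\frac{\nu[(z-\xi)^{\mathbf k}]^2}{\mathbf k!}=\frac{\|\nu[(z-\xi)^{\otimes k}]\|^2}{k!}\le\rho^{2k}. \tag{13}$$

Gaussian hypercontractivity [23, Ch. 5] states that, for $q\ge2$, the $L^q$ norm of a degree-$k$ polynomial in $Z$ is at most $(q-1)^{k/2}$ times its $L^2$ norm. Taking $q=d+1$ yields

$$\big(\mathbb E|F(Z)|^{d+1}\big)^{1/(d+1)}\le\sum_{k\ge1}(\vartheta/3)^k\le\vartheta. \tag{14}$$

This proves (a). The negative part of $1+F$ is at most $|F|^{d+1}$ pointwise, so (14) also proves (b).

For (c), Gaussian concentration gives $\Pr(\|Z\|>\sqrt n+t)\le e^{-t^2/2}$. By (14), $1+F(Z)$ has $L^2$ norm at most 2. The Cauchy-Schwarz inequality bounds the integral by $2e^{-t^2/4}$, which equals $\eta$ for $t=2\sqrt{\ln(32/r^2)}$.

For (d), extend $\nu$ to a functional $\bar\nu$ on smooth functions by applying $\nu$ to the degree-$d$ Taylor polynomial at $\xi$. Then $\bar\nu$ is a finite combination of derivatives at $\xi$, and

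$$\mathcal S_\xi\nu(y)=\bar\nu[\varphi_1(y-\cdot)].$$

The moments of $\bar\nu$ about $\xi$ vanish above order $d$, so they satisfy (6) for every $k$. Expanding $z-\xi'=(z-\xi)+(\xi-\xi')$ gives, for every $k$,

$$\|\bar\nu[(z-\xi')^{\otimes k}]\|\le\sum_{j=0}^k\binom kj\rho^j(2\rho)^{k-j}=(3\rho)^k. \tag{15}$$

The function $\Psi(y)=\mathcal S_\xi\nu(\xi'+y)/\varphi_1(y)$ is a polynomial times the exponential of a linear function, so $\mathbb E\,\Psi(Z)^2<\infty$. Since $\mathbb E\,\mathrm{He}_{\mathbf k}(w+Z)=w^{\mathbf k}$, its Hermite coefficients are given by

$$\mathbb E[\Psi(Z)\,\mathrm{He}_{\mathbf k}(Z)]=\bar\nu[(z-\xi')^{\mathbf k}].$$

The functionals $\bar\nu$ and $\nu$ agree up to degree $d$. Hence the Hermite expansion of $\Psi$, truncated at degree $d$, is exactly $\mathcal S_{\xi'}\nu(\xi'+y)/\varphi_1(y)$. We bound the Gaussian $L^1$ norm of the remainder by its $L^2$ norm, computed as in (13). By (15),

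$$\|\mathcal S_\xi\nu-\mathcal S_{\xi'}\nu\|_1\le\Big(\sum_{k>d}\frac{(3\rho)^{2k}}{k!}\Big)^{1/2}\le(3\rho)^{d+1}\le\eta,$$

where we used $3\rho\le\vartheta<1$ and $\sum_{k\ge2}1/k!<1$. ∎

**Lemma 3.** For any solution of (7), the rounding succeeds with probability at least $0.4$. It then returns a plan of type $(a,s,c)$ and radius at most $R_0+h$.

*Proof.* On success, $i_j\in A_j$ and $\|Y_j-x^{i_j}\|\le R_0$ for all $j$. This gives the type and the radius.

By (7), the masses of the $\nu_j^i$ sum to one for each $j$, as do those of the $\nu_j^{i,i'}$. Each $\nu_j^i$ is local at $x^i$. Lemma 2(b) and (c) give

$$\sum_i\|p_j^i-\mathcal S_{x^i}\nu_j^i\|_1\le2\eta. \tag{16}$$

By (12) and the first conservation law in (7),

$$\sum_i(\mathcal S_{x^i}\nu_j^i)(\cdot-hv^i)=\sum_{i,i'}\mathcal S_{x^i+hv^i}\,\nu_{j+1}^{i,i'}.$$

By Lemma 2(d), replacing each center $x^i+hv^i$ by $x^{i'}$ changes the right-hand side by at most $\eta$ in $L^1$. By the second conservation law, the result is $\sum_{i'}\mathcal S_{x^{i'}}\nu_{j+1}^{i'}$. Applying (16) at times $j$ and $j+1$, we obtain

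$$\Big\|\sum_ip_j^i(\cdot-hv^i)-p_{j+1}\Big\|_1\le5\eta. \tag{17}$$

Let $\pi_j^i=p_j^i/p_j$, with $\pi_j^i=0$ where $p_j=0$, and define

$$Q_j\phi=\sum_i(\pi_j^i\phi)(\cdot-hv^i).$$

The operator $Q_j$ is linear and does not increase the $L^1$ norm. Inequality (17) says that $\|Q_jp_j-p_{j+1}\|_1\le5\eta$.

Let $\phi_j$ be the density of $Y_j$ restricted to the event of no failure before step $j$. Then $\phi_{j+1}=Q_j\phi_j$. Lemma 2(a) and (16) give $\|\phi_0-p_0\|_1\le\vartheta+2\eta$. By induction,

$$\|\phi_K-p_K\|_1\le\vartheta+2\eta+5K\eta.$$

Also, $\int p_K\ge1-2\eta$ by (16). Since $K\le r^{-2}$ and $r\le1/3$, the probability of success is

$$\int_{\{p_K>0\}}\phi_K\ \ge\ 1-\vartheta-4\eta-5K\eta\ \ge\ 1-\frac14-\frac1{36}-\frac5{16}>0.4.\qquad∎$$

Lemmas 1 and 3 give a stitching routine of radius $R_0+h$. Proposition 2 and (9) then give the stated loss. Program (7) has $O\big(r^{-2}N^2\binom{n+d}d\big)$ scalar unknowns, and Appendix D shows that it can be solved and rounded in time polynomial in its size.

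For part (a) of the theorem, fix $d$ with $2/(d+1)<\delta$. For part (b), note that $r^{-2/(d+1)}\le4$ and $\binom{n+d}d\le(n+1)^d$. ∎

## Appendix B: Proof of Theorem 2

*Feasibility.* Given a plan of the type with radius at most $r$, put $a_j=i(j\epsilon)$. In each block, give mass one to the edge formed by these samples. Let $z_{e,j}=\gamma(j\epsilon)$, and let $\lambda_{e,j}^i$ be the fraction of step $j$ during which the plan uses $i$. Every sample used in that step lies within $r+\epsilon+r\le3\epsilon$ of $x^{a_j}$. With all other unknowns zero, (10) and (11) hold.

*Rounding.* Take any solution. By conservation of mass, $e_1,\dots,e_B$ is a Markov chain in which each edge $e$ appears with probability $\mu_e$. Write $y_{e,j}=z_{e,j}/\mu_e$, which lies within $r$ of $x^{a_j}$.

Consider the junction $j$ between blocks $b$ and $b+1$, and let $I_b$ be the sample shared by $e_b$ and $e_{b+1}$. By (11), the points $y_{e_b,j}$ and $y_{e_{b+1},j}$ have the same conditional mean $\bar y_b$ given $I_b$. Define

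$$D_b^-=y_{e_b,j}-\bar y_b,\qquad D_b^+=y_{e_{b+1},j}-\bar y_b.$$

Both points lie within $r$ of $x^{I_b}$, so $\mathbb E\|D_b^\pm\|^2\le r^2$.

Given $I_b$, the edges before the junction are independent of those after it. Therefore

$$\mathbb E[D_b^+\mid e_1,\dots,e_b]=0,\qquad \mathbb E[D_b^-\mid e_{b+1},\dots,e_B]=0.$$

The vector $D_b^+$ is a function of $e_{b+1}$, and $D_b^-$ is a function of $e_b$. Hence the $D_b^+$ are martingale differences in forward time, and the $D_b^-$ are martingale differences in reverse time. Each sequence has total variance at most

$$(B-1)r^2\le\frac{r^2}{k\epsilon}\le\epsilon^2.$$

Doob's inequality bounds the expected largest norm of a forward partial sum of the $D_b^+$ by $2\epsilon$. The same bound holds for the backward partial sums of the $D_b^-$. A forward partial sum of the $D_b^-$ is a difference of two backward ones. Consequently,

$$E=\max_b\Big\|\sum_{b'\le b}(D_{b'}^--D_{b'}^+)\Big\|$$

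has mean at most $6\epsilon$, and $E\le12\epsilon$ with probability at least $1/2$.

By (10), the nominal path of the rounded plan satisfies, in block $b$,

$$\gamma(j\epsilon)=y_{e_b,j}+\sum_{b'<b}(D_{b'}^--D_{b'}^+).$$

The plan has the required type, and its radius is at most $\epsilon+E+r+3\epsilon$. We thus have a stitching routine of radius $17\epsilon$, and Proposition 2 gives the loss. There are at most $N^{k+1}/\epsilon$ edges, each with $O(k(n+N))$ unknowns. Together with Appendix D, this gives the running time. ∎

## Appendix C: Proof of Proposition 3

We may take $\zeta_0$ and $B_0$ rational. Put $\zeta=\zeta_0/B_0$, $\kappa=\zeta/200$ and $c_0=\kappa^5/2$.

**Encoding the formula.** Label the satisfying assignments of each clause by $q\in\{1,\dots,7\}$, with repetitions if necessary. List the occurrences of each variable, and create one coordinate for each consecutive pair in the list. This gives at most $3W$ coordinates.

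A clause and a label define a vector as follows. In each coordinate whose first occurrence lies in the clause, enter the value, 0 or 1, that the label gives to the variable. In each coordinate whose second occurrence lies in the clause, enter minus that value. All other entries are zero. The vector has at most six nonzero entries, each $\pm1$.

Choose one label per clause and add the vectors. The sum is zero if the labels come from one assignment of $\Phi$. If the sum has $t$ nonzero coordinates, at most $t$ variables receive inconsistent values, so some assignment violates at most $B_0t$ clauses. For unsatisfiable $\Phi$, the sum therefore has $\ell_1$ norm at least $\zeta W$.

Now take $p^2$ consecutive copies of the clause list, each with its own coordinates. This gives $K=p^2W$ stages and vectors $\mathbf b_{j,q}$, $0\le j<K$, in dimension at most $3K$. If $\Phi$ is unsatisfiable, every choice of labels $q_j$ satisfies

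$$\Big\|\sum_j\mathbf b_{j,q_j}\Big\|_1\ge\zeta K. \tag{18}$$

**The system.** Let $\Delta=1/K$ and $I_j=[j\Delta,(j+1)\Delta)$, and let $j(\theta)$ be the index of the stage containing $\theta$. Let $\psi(\theta)=\operatorname{dist}(\theta,\Delta\mathbb Z)$, with right derivative $\psi'=\pm1$. Choose a rational amplitude

$$\varrho\in\Big[\frac r{8\sqrt W},\frac r{4\sqrt W}\Big].$$

The state is $y=(y_1,y_2,y_3,z)$, where $z$ holds the coordinates above. The input is $u=(\theta,q)\in[0,1)\times\{1,\dots,7\}$. The dynamics are

$$\dot y_1=\frac12,\qquad \dot y_2=\frac{q\psi'(\theta)}{14},\qquad \dot y_3=\Big\|\Big(y_1-\frac\theta2,\ y_2-\frac{q\psi(\theta)}{14}\Big)\Big\|,\qquad \dot z=\frac\varrho\Delta\,\mathbf b_{j(\theta),q}. \tag{19}$$

This vector field is 1-Lipschitz in the state. The coordinate $y_1$ is a clock, the curves $q\psi/14$ are the lanes, and $y_3$ accumulates the distance from the selected lane point. Set

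$$g(y)=G-\|(y_3,z)\|,\qquad l(y)=G-\big\|y-(\tfrac12,0,0,0)\big\|.$$

The hypotheses on $p$ and $r$ imply

$$r\le\Delta\le\kappa,\qquad 8r\le G\le c_0\Delta. \tag{20}$$

**The data.** For each $j$ and $q$, run (19) over $I_j$ from $(j\Delta/2,0,0,0)$ with the input $u(t)=(t,q)$. Along this trajectory $y_3=0$. The velocity is constant on each half of $I_j$, and its squared norm is at most $\frac14+\frac14+6(\varrho/\Delta)^2\le1$.

Sample the trajectory with period $h=\Delta/(2\lceil\Delta/r\rceil)\le r/2$, starting at time $j\Delta$. In total this gives $14K\lceil\Delta/r\rceil\le28/r$ samples.

**Proof of (i).** Choose the labels $q_j$ from a satisfying assignment. Start at the origin. During $I_j$, use the most recent sample of the trajectory $(j,q_j)$, and stop at $s=1$.

At any stage boundary, only the coordinates of the current copy of $\Phi$ can be nonzero in $z$, and each has magnitude at most $\varrho$. Hence $\|z\|\le\varrho\sqrt{3W}\le r/2$ at the boundaries, and by convexity at all times.

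The nominal path differs from the current sample by the value of $z$ at the start of the stage, plus a vector of length at most $h$. The radius is therefore at most $r$. The path has $y_3=0$ and ends at $(\frac12,0,0,0)$, so its margin is at least $G-r/2$.

Since $\widehat V(0)\le V(0)\le g(0)=G$, the origin is $r$-supported. Proposition 1 gives $\widehat V(0)\ge G-r/2-er\ge G-4r\ge G/2$.

**Proof of (ii).** Let $\Phi$ be unsatisfiable. Suppose that some input $(\theta(t),q(t))$ and stopping time $s$ achieve $J(y,s)\ge-G$ from the origin. Write $\Pi=\dot y_3\ge0$. In both the avoid and the reach-avoid problem,

$$s\ge1-4G,\qquad \int_0^s\Pi\,dt\le2G,\qquad \|z(s)\|\le2G. \tag{21}$$

Since $y_1(t)=t/2$ and each lane is $\frac12$-Lipschitz,

$$|t-\theta(t)|\le2\Pi(t),\qquad \Big|y_2(t)-\frac{q(t)\psi(t)}{14}\Big|\le2\Pi(t). \tag{22}$$

Call stage $j$ *good* if $I_j\subseteq[0,s]$ and $\int_{I_j}\Pi\le\kappa^4\Delta^2$. By (20) and (21), only the last stage can extend beyond $s$. The stages that are not good thus have total length at most

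$$\Delta+\frac{2G}{\kappa^4\Delta}\le2\kappa. \tag{23}$$

We show that the input is almost constant in its stage index and label on a good stage. Let

$$D(t)=\min_q\Big|y_2(t)-\frac{q\psi(t)}{14}\Big|.$$

This function is 1-Lipschitz, and $D\le2\Pi$ by (22). For $t$ in a good stage $I_j$,

$$\tfrac12\min\{D(t),\Delta/2\}^2\le\int_{I_j}D\le2\kappa^4\Delta^2.$$

Hence $D(t)\le2\kappa^2\Delta\le\kappa\Delta/100$.

On the middle interval $\{t\in I_j:\psi(t)\ge\kappa\Delta\}$, distinct lanes are at least $\kappa\Delta/14$ apart. By continuity, $y_2$ stays within $\kappa\Delta/100$ of a single lane $q_j$ throughout this interval. Give arbitrary labels $q_j$ to the stages that are not good.

Call a time $t\in I_j$ *correct* if $t\le s$, $\theta(t)\in I_j$ and $q(t)=q_j$. Consider an incorrect time in the middle interval of a good stage. By (22), there are two cases:

- If $\theta(t)\notin I_j$, then $2\Pi(t)\ge\kappa\Delta$.
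- If $q(t)\ne q_j$, then $2\Pi(t)\ge\kappa\Delta/14-\kappa\Delta/100\ge\kappa\Delta/20$.

In both cases $\Pi(t)\ge\kappa\Delta/40$, so these times have measure at most $40\kappa^3\Delta\le\kappa\Delta$. Including its two ends, a good stage has incorrect times of measure at most $3\kappa\Delta$. With (23), the incorrect times in $[0,1)$ have measure at most $5\kappa$.

We now compare

$$z(s)=\frac\varrho\Delta\int_0^s\mathbf b_{j(\theta(t)),q(t)}\,dt\qquad\text{and}\qquad \varrho\sum_j\mathbf b_{j,q_j}=\frac\varrho\Delta\int_0^1\mathbf b_{j(t),q_{j(t)}}\,dt.$$

The integrands agree at correct times, and each has $\ell_1$ norm at most 6. The two vectors therefore differ by at most $60\kappa\varrho K$ in $\ell_1$. By (18),

$$\|z(s)\|_1\ge(\zeta-60\kappa)\varrho K\ge\zeta\varrho K/2.$$

As $z$ has at most $3K$ coordinates,

$$\|z(s)\|\ge\frac{\zeta\varrho\sqrt K}4\ge\frac{\zeta pr}{32}>\kappa^5pr=2G.$$

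This contradicts (21), so $V(0)\le-G$. ∎

## Appendix D: Finite Precision

Replace $g(x^i)$ and $l(x^i)$ by rational lower bounds within $r$, and round $\operatorname{rad}(P')$ and $e^L$ upward. This preserves (4) and changes the loss only through its constant. Safety then does not depend on how accurately the programs are solved, because each returned plan is checked directly.

Both programs have linear constraints and norm constraints. Add the entrywise bounds implied by the norm constraints, so that the linear constraints define a bounded rational polytope. If the program is feasible, the ellipsoid method [24] finds a point of this polytope that violates each norm constraint by at most a prescribed tolerance. The time is polynomial in the program size and in the logarithm of the inverse tolerance.

For (7), choose the tolerance so that (6) holds with $|\nu|+\eta_0$ in place of $|\nu|$. Adding $\eta_0$ times evaluation at $\xi$ makes $\nu$ local at $\xi$. By Lemma 2(d), this changes each smoothing in Lemma 2 by at most $2\eta_0$ in $L^1$. The success probability in Lemma 3 therefore drops by $O(KN^2\eta_0)$.

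The proof of Lemma 3 also tolerates $L^1$ errors of size $\eta_0$ in each $p_j^i$ and in the law of $Y_0$. We may thus replace these functions by rational approximations that are constant on the cells of a fine lattice containing all $hv^i$. They are evaluated only at the visited cells, so the rounding needs polynomially many bits. With $\eta_0$ inverse polynomial in the program size, the success probability remains above $1/4$.

For (10), allow violations of at most $\eta_0$. The offset $\|y_{e,j}-x^{a_j}\|$ exceeds $2r$ only on edges with $\mu_e<\eta_0/r$, and the entrywise bounds keep it below $\sqrt n\,r$ on all edges. For $\eta_0/r$ inverse polynomial in the program size, such edges are drawn with total probability at most $1/(8n)$. Then $\mathbb E\|D_b^\pm\|^2\le5r^2$, and Appendix B gives a plan of radius $O(\epsilon)$ with probability above $1/4$.
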